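# Compatible Counterfactual Distributions for a Binary Instrument with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a binary instrument that obeys the exclusion restriction and is randomized given arbitrary baseline covariates. For binary treatment and response, we show that the compatible population distributions over the 16 patient types form a polytope described by 122 explicit inequalities, none of which can be omitted in general. For any finite treatment and any response, we describe in closed form the compatible marginal response distributions within any one compliance type. A description of this second form can fail when the instrument has three levels.

## 1 Introduction

The analysis of Richardson and Robins [2010] took the study of the binary instrumental variable (IV) model beyond bounds on a single effect [Balke and Pearl 1997]. They described every distribution over compliance and response types that is compatible with the observed law. Later work has bounded effects within compliance types for general responses and under restrictions on Defiers [Huber, Laffers, and Mellace 2017; Noack 2021; Tian, Liu, Liu, and Wu 2026]. For categorical treatments, the distributions over response types have been characterized [Song, Guo, Chan, and Richardson 2024], as have those over compliance types when the instrument is binary [Miranda 2026].

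Richardson and Robins set baseline covariates aside. Their description applies at each covariate value, but averaging its inequalities does not describe what is possible in the population (§4.3). Existing methods for covariates bound one functional at a time [Ji, Lei, and Spector 2023; Levis et al. 2025]; this includes effects in strata of unidentified size [arXiv:2612.38350]. Alternatively they represent the compatible set by its support function, with one inequality for every direction [Beresteanu, Molchanov, and Molinari 2011; Khandamiryan and Semenova 2026].

We describe the set itself, without assuming monotonicity. First, for binary instrument, treatment and response, we give a complete and minimal list of inequalities that serves for all covariate distributions (Theorem 5). The setting of Richardson and Robins is that of a constant covariate. That some finite list exists follows from the theory of fiber polytopes [Billera and Sturmfels 1992]; our contribution is to determine it. Second, we describe the projection onto any one compliance type, for any finite treatment and any response (Theorem 7). Finally, for binary treatment and response, we describe the distributions over response types for any finite instrument (Theorem 9).

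## 2 Background

We observe baseline covariates $V$, an instrument $Z$, a treatment $X$ and a response $Y$. Until §6, $Z$ is binary. The treatment has finitely many levels, while $V$ and $Y$ take values in standard Borel spaces, that of $Y$ being $\mathbb Y$. Every level of $Z$ has positive probability given $V$.

The counterfactuals $X_z$ and $Y_x$ satisfy $X=X_Z$ and $Y=Y_X$, so the exclusion restriction is built into the notation. Together they form a patient's *type*. We assume

$$Z\perp\!\!\!\perp \{(X_z)_z,(Y_x)_x\}\mid V. \tag{1}$$

For binary variables we use the customary names:

| | $\langle0,0\rangle$ | $\langle0,1\rangle$ | $\langle1,0\rangle$ | $\langle1,1\rangle$ |
|---|---|---|---|---|
| Compliance type $\langle X_0,X_1\rangle$ | Never Taker, NT | Complier, CO | Defier, DE | Always Taker, AT |
| Response type $\langle Y_0,Y_1\rangle$ | Never Recover, NR | Helped, HE | Hurt, HU | Always Recover, AR |

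A distribution of type is *compatible* if it is the population distribution under some joint law that obeys these assumptions and reproduces the observed law. Equivalently, it is the average over $V$ of distributions that depend measurably on $v$ and generate $p(x,y\mid z,v)$. Throughout we assume that the model holds, so that a compatible distribution exists.

We write $\mathbb E$ for the average over $V$, and usually suppress $v$. A *selection* from a family of sets indexed by $v$ is a measurable choice of one element for almost every $v$. Two geometric constructions underlie the analysis, and we treat them first in general terms.

### 2.1 Averages of polytopes defined by a directed graph

Fix a strongly connected directed graph. For a vector $h$ on the nodes let $(\partial h)_{ij}=h_i-h_j$ on the arc $i\to j$. For a vector $w$ on the arcs let

$$W(w)=\{w+\partial h \mid w+\partial h\ge0\}.$$

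Call $w$ *admissible* if this set is not empty. The set is bounded, because every arc lies on a directed cycle and $\partial h$ sums to zero around it.

A *flow* is a vector $f\ge0$ on the arcs. Its *supply* $\lambda$ is outflow minus inflow at each node, so that $f\cdot\partial h=\lambda\cdot h$. Every $\lambda$ with sum zero is the supply of some flow. For admissible $w$, let $\tau(\lambda,w)$ be the minimum of $f\cdot w$ over flows with supply $\lambda$. Linear programming duality gives, for any flow $f$ with supply $\lambda$,

$$\beta_f(w)\equiv\min_{w'\in W(w)}f\cdot w'=f\cdot w-\tau(\lambda,w). \tag{2}$$

If $\lambda$ has integer entries, list its positive nodes $i_1,\dots,i_n$ and negative nodes $j_1,\dots,j_n$ with multiplicity. Decomposing an integral optimal flow into paths gives

$$\tau(\lambda,w)=\min_{\sigma}\sum_{s=1}^n d_w(i_s,j_{\sigma(s)}), \tag{3}$$

where $\sigma$ ranges over permutations and $d_w$ is the shortest path length under $w$.

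A set of nodes $S$ *splits* $\lambda$ if some flow with supply $\lambda$ uses no arc between $S$ and its complement. In that case $\lambda$ sums to zero on $S$. Call $\lambda\neq0$ *rigid* if its multiples are the only vectors that sum to zero on every set that splits it.

**Lemma 1** *Let $w=w(V)$ be bounded, measurable and admissible. Choose one flow for each rigid supply, up to positive scaling. Then $w^*$ is the average of a selection from $W(w(V))$ if and only if $w^*=\mathbb Ew+\partial h$ for some $h$, and $f\cdot w^*\ge\mathbb E\beta_f(w)$ for each chosen $f$.*

The cones in the proof are those of the secondary fan [Billera, Filliman, and Sturmfels 1990].

*Proof:* The averages of selections form a compact convex set, over which the minimum of a linear function is the average of its minima [Aumann 1965; Molchanov 2005]. By (2), $\mathbb Ew+\partial h$ therefore belongs to this set if and only if

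$$\lambda\cdot h+\mathbb E\tau(\lambda,w)\ge0 \tag{4}$$

for all $\lambda$ with sum zero. We must show that rigid $\lambda$ suffice.

For a set of arcs $T$ with no undirected cycle (a forest), let $C_T$ be the simplicial cone of supplies of flows supported in $T$. Fix $\lambda$, and let $K$ be the intersection of all the $C_T$ that contain it.

For any admissible $w$, a basic optimal flow for $\tau(\lambda,w)$ has a forest $T$ as its support. By (2), some $w'\in W(w)$ vanishes on $T$. Hence $\beta_f(w)=0$ for every flow $f$ supported in $T$, so every such flow is optimal for its own supply. Thus $\tau(\cdot,w)$ is additive on $C_T$, and so on $K$. Since $K$ does not depend on $w$, inequality (4) for $\lambda$ is a sum of the same inequalities for vectors on extreme rays of $K$.

Let $\nu$ span such a ray, and let $\eta$ sum to zero on every set that splits $\nu$. Take any $T$ with $\lambda\in C_T$, and let $f$ be the flow on $T$ with supply $\nu$. The components of the support of $f$, including isolated nodes, all split $\nu$. So $\eta$ is the supply of a signed vector carried by the support of $f$, and $\nu\pm\varepsilon\eta\in C_T$ for small $\varepsilon$. There are finitely many $T$, so $\nu\pm\varepsilon\eta\in K$ for small $\varepsilon$. Extremality makes $\eta$ a multiple of $\nu$. Hence $\nu$ is rigid. □

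### 2.2 Two measures with a common mass

Write $|\mu|$ for the total mass of a measure on $\mathbb Y$. For $z=0,1$ take measures $0\le D_z\le U_z$ with $|U_z|\le1$, and numbers $r_z\ge0$. Put $L_z(E)=(D_z(E)-r_z)_+$. Given numbers $l$ and $u$, let $\mathcal M$ be the set of pairs of measures with

$$0\le\mu_z\le U_z,\qquad |(D_z-\mu_z)_+|\le r_z,\qquad l\le|\mu_0|=|\mu_1|\le u. \tag{5}$$

The first two conditions say that $L_z(E)\le\mu_z(E)\le U_z(E)$ for all $E$. Define

$$\rho(E,F)=\min\left\{\begin{array}{ll}U_1(F)-L_0(E),& U_0(E^c)-L_1(F^c),\\ U_1(F)+U_0(E^c)-l,\quad& u-L_1(F^c)-L_0(E)\end{array}\right\}. \tag{6}$$

If $m$ is the common mass, then

$$\mu_1(F)-\mu_0(E)=\mu_0(E^c)-\mu_1(F^c)=\mu_1(F)+\mu_0(E^c)-m=m-\mu_1(F^c)-\mu_0(E).$$

So $\mu_1(F)-\mu_0(E)\le\rho(E,F)$ on $\mathcal M$. Call a family of pairs $\langle E,F\rangle$ *nested* if it is totally ordered by inclusion in both coordinates at once.

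**Lemma 2** *Suppose $\mathbb Y$ is finite and $\mathcal M\ne\emptyset$. For every nested family, a single member of $\mathcal M$ satisfies $\mu_1(F)-\mu_0(E)=\rho(E,F)$ throughout the family.*

The second half of the proof is the greedy property of network flows [Edmonds 1970; Megiddo 1974].

*Proof:* We first treat one pair. To *fill* a set $E$ with mass $s\le U_z(E)$, use a fraction of $D_z$ restricted to $E$, and when that is exhausted add a fraction of $U_z-D_z$. The shortfall $(D_z-\mu_z)_+$ then has mass $(D_z(E)-s)_+$ on $E$. It follows that the common mass ranges over $[m_-,m_+]$, where

$$m_-=\max\{l,L_0(\mathbb Y),L_1(\mathbb Y)\},\qquad m_+=\min\{u,|U_0|,|U_1|\}. \tag{7}$$

Fix $m$ in this range. Filling $E$ and $E^c$ separately shows that $\mu_z(E)$ can take every value from $\max\{L_z(E),m-U_z(E^c)\}$ to $\min\{U_z(E),m-L_z(E^c)\}$. This interval is not empty, because $L_z(E)+L_z(E^c)\le L_z(\mathbb Y)\le m\le|U_z|$.

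Let $\rho_1,\rho_2$ be the first two terms in (6), and put $\sigma_1=U_1(F)+U_0(E^c)$ and $\sigma_2=L_1(F^c)+L_0(E)$. At mass $m$ the largest value of $\mu_1(F)-\mu_0(E)$ is $\min\{\rho_1,\rho_2,\sigma_1-m,m-\sigma_2\}$. Since $\sigma_1-\sigma_2=\rho_1+\rho_2$, its maximum over $m$ is

$$\min\{\rho_1,\rho_2,\sigma_1-m_-,m_+-\sigma_2\}.$$

Both $\sigma_1-L_0(\mathbb Y)$ and $|U_1|-\sigma_2$ are at least $\rho_1$. Both $\sigma_1-L_1(\mathbb Y)$ and $|U_0|-\sigma_2$ are at least $\rho_2$. So this maximum equals (6).

Next form a network with a hub $o$ and nodes $n_0',n_0,n_1,n_1'$, and with the following arcs:

- for each $y$, arcs $o\to n_0'$ and $o\to n_0$, labelled $(0,y)$, with capacities $D_0(y)$ and $U_0(y)-D_0(y)$;
- for each $y$, arcs $n_1'\to o$ and $n_1\to o$, labelled $(1,y)$, with capacities $D_1(y)$ and $U_1(y)-D_1(y)$;
- arcs $n_0'\to n_0$ and $n_1\to n_1'$, carrying at least $L_0(\mathbb Y)$ and $L_1(\mathbb Y)$ respectively;
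- an arc $n_0\to n_1$, carrying between $l$ and $u$.

Let $\mu_z(y)$ be the total on the arcs labelled $(z,y)$. This maps the feasible circulations onto $\mathcal M$; for a preimage, route $\mu_z\wedge D_z$ through $n_z'$. Regard $\langle E,F\rangle$ as a set of labels. Then $\mu_1(F)-\mu_0(E)$ is the net inflow to $o$ along those labels.

Choose a circulation that maximizes the sum of these inflows over the family. Suppose that it is not optimal for some member $S$. Its difference from a circulation optimal for $S$ is a sum of simple cycles, each agreeing in sign with that difference on every arc it uses. One such cycle enters $o$ along a label in $S$ and leaves along a label outside $S$. Adding it preserves feasibility and raises the inflow for $S$. It lowers no other inflow, since any member containing the exit label contains $S$. This contradicts maximality. □

**Lemma 3** *Let $\mathbb Y$ be arbitrary, and let the data in (5) depend measurably on $V$, with $\mathcal M\neq\emptyset$ almost surely. A pair of finite measures is the average of a selection from $\mathcal M$ if and only if $|\mu_0|=|\mu_1|$ and*

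$$\mu_1(F)-\mu_0(E)\le\mathbb E\rho(E,F)\quad\text{for all measurable }E,F. \tag{8}$$

*For every nested family, one such average gives equality throughout the family.*

*Proof:* Necessity follows by averaging. For the rest, first let $\mathbb Y$ be finite. Any nested family extends to a maximal one, which adds one label at a time. The pair given by Lemma 2 is then determined by the increments of $\rho$, so it is measurable in $v$. Its average gives equality along the family.

Now take any linear function $\sum_y g(1,y)\mu_1(y)-\sum_y g(0,y)\mu_0(y)$, and order the labels by decreasing $g$. On pairs of equal mass, summation by parts writes the function as a non-negative combination of left sides of (8) along a maximal nested family. Its value at a pair satisfying (8) is thus at most its value at the average constructed for that family. By separation, the pair is a convex combination of these finitely many averages.

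For general $\mathbb Y$, restrict the data to a finite measurable partition. A selection for the restricted problem extends to one for the original problem by filling each cell. Hence any finite number of the required equalities, whether of agreement with a given pair or of equality in (8), can be met.

Identify each selection with its pair of densities with respect to $p(dv)U_z(dy\mid v)$, $z=0,1$. These pairs form a bounded convex subset of a Hilbert space. The subset is closed, since (5) is preserved under bounded almost everywhere convergence, and so it is weakly compact. Each required equality is a weakly closed condition. Therefore all of them can be met together. □

## 3 Characterization of the compatible distributions

In this section $X$ and $Y$ are binary, and $p_{xy|z}=p(X=x,Y=y\mid Z=z,V)$. There are three steps:

1. We represent the distributions compatible at a single $v$ by a polytope $W(w)$.
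2. We find all rigid supplies of the corresponding graph.
3. We apply Lemma 1, and show that each resulting inequality is needed.

### 3.1 Types as arcs of an octahedron

Consider the three binary quantities $Y$, $X\oplus Y$ and $Z\oplus X$, where $\oplus$ is addition modulo 2. Changing a patient's assignment changes exactly one of them.

Represent their values by three classes of nodes, $A=\{a_0,a_1\}$, $B=\{b_0,b_1\}$ and $C=\{c_0,c_1\}$ respectively. Draw all twelve arcs from $A$ to $B$, from $B$ to $C$, and from $C$ to $A$. Assign each patient to the arc joining the two values that do not change; see Table 1. For a vector $\pi$ on the 16 types, let $w(\pi)$ give the total on each arc.

| Arc | Patients | $w^\circ$ |
|---|---|---|
| $a_0b_0$ | NT, $Y_0=0$ | $p_{00\vert1}$ |
| $a_1b_1$ | NT, $Y_0=1$ | $p_{01\vert1}$ |
| $a_0b_1$ | AT, $Y_1=0$ | $p_{10\vert0}$ |
| $a_1b_0$ | AT, $Y_1=1$ | $p_{11\vert0}$ |
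| $c_0a_0$ | CO, NR | $p_{10\vert1}-p_{10\vert0}$ |
| $c_0a_1$ | CO, AR | $p_{01\vert0}-p_{01\vert1}$ |
| $b_0c_0$ | CO, HE | $p_{01\vert1}+p_{11\vert1}-p_{01\vert0}-p_{11\vert0}$ |
| $b_1c_0$ | CO, HU | $0$ |
| $c_1a_0,\ c_1a_1,\ b_0c_1,\ b_1c_1$ | DE with NR, AR, HE, HU | $0$ |

Table 1: The twelve arcs, and a particular solution $w^\circ$ of (9), which may have negative entries.

The two triangles containing a patient's arc are that patient's observations in the two arms. Thus $\pi$ generates $p$ if and only if $w=w(\pi)$ satisfies

$$w_{ab}+w_{bc}+w_{ca}=p_{xy|z},\qquad \langle a,b,c\rangle=\langle a_y,b_{x\oplus y},c_{z\oplus x}\rangle, \tag{9}$$

for all $x,y,z$.

A linear dependence among these eight equations must give opposite coefficients to triangles that share an arc. So there is just one dependence, and the homogeneous solutions have dimension $12-7=5$. They are therefore exactly the vectors $\partial h$. Substitution shows that $w^\circ$ solves (9). Hence the non-negative solutions form $W(w^\circ)$.

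### 3.2 The rigid supplies

The graph is unchanged by rotating the classes or exchanging the nodes within a class. We write $a,a'$ for the nodes of any one class, $b,b'$ for those of the next, and $c,c'$ for the last. A word such as $abc$ denotes a unit flow along that path.

| Supply $\lambda$ | Flow $f$ | Number of distinct $\lambda$ |
|---|---|---|
| $a-b$ | $ab$ | 12 |
| $a-c$ | $abc$ | 12 |
| $a-a'$ | $abca'$ | 6 |
| $a+a'-b-b'$ | $ab+a'b'$ | 3 |
| $a+a'-c-c'$ | $abc+a'b'c'$ | 3 |
| $a+a'-b-c$ | $ab+a'b'c$ | 12 |
| $a+b-c-c'$ | $ab'c'+bc$ | 12 |
| $a+b-a'-c$ | $ab'c+bc'a'$ | 24 |
| $a+2a'-b'-c-c'$ | $abc+a'bc'+a'b'$ | 12 |
| $a+a'+b'-c-2c'$ | $abc+a'bc'+b'c'$ | 12 |
| $a+a'+b'-b-c-c'$ | $ab+a'bc+b'c'$ | 6 |

Table 2: The 114 rigid supplies, with one flow for each.

**Proposition 4** *Up to positive scaling, the rigid supplies are exactly those in Table 2.*

*Proof:* Let $\lambda$ have $n$ non-zero entries. Deleting a node leaves the graph strongly connected, so each node with entry zero splits $\lambda$ by itself. Call the intersection of a splitting set with the support a *trace*. Then $\lambda$ is rigid if and only if the indicators of the traces span a space of dimension $n-1$. Traces have sum zero and are closed under complementation in the support, so none has size $1$ or $n-1$.

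*Case $n\le3$.* All 30 differences of two nodes are rigid. No vector with $n=3$ is rigid.

*Case $n=4$.* Two different divisions of the support into pairs must consist of traces. This forces entries proportional to $1,1,-1,-1$. Such a vector is rigid exactly when both matchings of positive to negative nodes can be realized by node-disjoint paths.

If the positive nodes are $a,a'$, this is possible for every choice of negative nodes, giving rows 4–6. Otherwise we may take them to be $a,b$. If $b'$ is negative, then $a$ can be joined only to $b'$, and $\lambda$ is not rigid. If the negative nodes are $c,c'$, use $ab'c',\,bc$ and $ab'c,\,bc'$. If they are $a',c$, use $ab'c,\,bc'a'$ and $ab'c'a',\,bc$. This gives rows 7 and 8.

*Case $n=5$.* At least three pairs must be traces. No two are disjoint, since the fifth entry would then vanish. They cannot form a triangle, since each has entries of opposite sign. So they share a node, and the entries are proportional to $1,-1,-1,-1,2$.

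Suppose that the shared node is positive, and call it $a$. It must reach each of the three negative nodes either directly or through the zero node alone. This forces the zero node to be in the next class, say $b$, and the negative nodes to be $b',c,c'$. The sets $\{a,b'\}$, $\{a,b,c\}$ and $\{a,b,c'\}$ do then split, giving row 9. Reversing arcs and signs gives row 10.

*Case $n=6$.* We need dimension 5 from the whole node set, the splitting pairs and the splitting triples. A splitting pair is an arc from a positive node to a negative node. The triangles form four complementary pairs and span a space of dimension 4, containing the constants. If three of these pairs split, then $\lambda$ is constant on each class.

Suppose first that a triple other than a triangle splits. We may take it to be $\{a,a',b\}$, with complement $\{b',c,c'\}$. Then

$$\lambda_a,\lambda_{a'}>0,\quad \lambda_c,\lambda_{c'}<0,\quad \lambda_b=-\lambda_a-\lambda_{a'},\quad \lambda_{b'}=-\lambda_c-\lambda_{c'}.$$

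No pair splits. The signs allow no other division of this kind, and at most two pairs of triangles split. The dimension is at most 4.

We may therefore assume that all splitting triples are triangles. Let $H$ be the graph whose edges are the splitting pairs. No splitting triangle contains an edge of $H$, since its third entry would vanish.

Suppose that $H$ is a matching. It must have an edge, say $ab$. Up to complements, only the triangles $ab'c$ and $ab'c'$ can split. A matching and the whole node set span dimension at most 3, so both triangles must split and $H$ must have a second edge. The triangles give $\lambda_c=\lambda_{c'}$. The second edge divides $a',b',c,c'$ into two pairs with sum zero, so $b'$ is paired with $c$ or $c'$. The corresponding triangle then gives $\lambda_a=0$, a contradiction.

Finally suppose that two edges of $H$ meet. They join a node to both members of another class, so every triangle through that node contains one of them. Hence no triangle splits. Since $H$ is bipartite, its edges span dimension 6 minus the number of components, so it has at most two components.

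Each component lies within two classes. A component of size four would leave two isolated nodes. So the components are $\{a,a',b\}$ and $\{b',c,c'\}$, and the zero sum gives row 11. Conversely, for that vector the pairs $ab,a'b,b'c,b'c'$ all split, because their complements are strongly connected. With the whole node set they span dimension 5. □

### 3.3 The compatible distributions over the 16 types

**Theorem 5** *Let $Z$, $X$ and $Y$ be binary, let $V$ be arbitrary, and suppose that the model of §2 holds. A vector $\pi$ on the 16 types is a compatible distribution if and only if:*

*(a) $w(\pi)$ satisfies (9) with right sides $\mathbb Ep_{xy|z}$;*

*(b) the eight entries of $\pi$ for Never Takers and Always Takers are non-negative;*

*(c) $f\cdot w(\pi)\ge\mathbb E\beta_f(w^\circ)$ for each of the 114 flows in Table 2.*

*There is an observed law, with $V$ finite, for which the compatible set has dimension 9 and these 122 inequalities define 122 distinct facets.*

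The right sides in (c) are given by (2) and (3), with at most six permutations and at most four paths between any two nodes. For example, $f=a_0b_0$ gives

$$p(\mathrm{NT},Y_0=0)\ \ge\ \mathbb E\max\{0,\ p_{00|1}-p_{10|0}-p_{11|0},\ p_{00|0}-p_{10|1}-p_{11|1}\}.$$

*Proof:* By §3.1, Lemma 1 and Proposition 4, conditions (a) and (c) hold exactly when $w(\pi)$ is the average of a selection from $W(w^\circ)$. This proves necessity. For sufficiency, take such a selection. Each Never Taker or Always Taker arc carries two types. At every $v$, divide its mass between them in the proportions specified by $\pi$, as (b) permits. The resulting distributions average to $\pi$.

For the last claim, let $V$ be uniform on the non-empty sets of arcs, and let $Z$ be an independent fair coin. Given $V=v$, spread the patients uniformly over the arcs in $v$, and call the resulting vector $w_v$. Let $\overline W$ be the average of the polytopes $W(w_v)$. It has dimension 5, because this is true of the summand in which $v$ contains every arc.

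Let $f$ be a flow in Table 2, with supply $\lambda$, and let $S$ be a proper non-empty set that splits $\lambda$. Choose a flow $f_S$ with supply $\lambda$ that uses no arc between $S$ and its complement. Let $v$ be the set of arcs that $f_S$ does not use. For small $\varepsilon$, the points $w_v\pm\varepsilon\,\partial1_S$ are non-negative and vanish on the support of $f_S$. They therefore minimize $f_S\cdot w$ over $W(w_v)$. They also minimize $f\cdot w$, since the two functions differ there by a constant.

The face of $\overline W$ minimizing $f\cdot w$ is the average of the corresponding faces of the summands. So it contains a segment in each direction $\partial1_S$. By rigidity the indicators of the splitting sets span dimension 5, including the constants, so these directions span dimension 4. The face is thus a facet, and distinct supplies give distinct facets.

When $v$ is a single arc, every other arc lies on a triangle with sum zero, so $W(w_v)=\{w_v\}$. Hence every arc has positive weight throughout $\overline W$. The four proportions used above consequently add four dimensions and the eight facets in (b), and each of the 114 facets lifts to a facet. □

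Thus the compatible set depends on the observed law only through the averages in (a) and (c), however many covariates there are. Restrictions on the population as a whole, such as a limit on the proportion of Defiers, may be added directly to this fixed system.

## 4 Projections

We now allow any finite treatment and any response. Fix a compliance type $\mathfrak t=\langle x_0,x_1\rangle$, and put

$$\mu_z(E)=p(X_0=x_0,\ X_1=x_1,\ Y_{x_z}\in E),\qquad z=0,1.$$

Both measures have mass $\pi_{\mathfrak t}$, the proportion of patients of this type. After normalization they are the distributions of $Y_{x_0}$ and $Y_{x_1}$ within the type.

### 4.1 Pairs compatible at a single covariate value

Let $P_z^x(E)=p(X=x,Y\in E\mid Z=z,V)$ and $p_z^x=|P_z^x|$. We take the data of §2.2 to be as follows:

| | $U_z$ | $D_z$ | $r_z$ |
|---|---|---|---|
| $x_0\ne x_1$ | $P_z^{x_z}$ | $(P_z^{x_z}-P_{1-z}^{x_z})_+$ | $1-p_{1-z}^{x_0}-p_{1-z}^{x_1}$ |
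| $x_0=x_1$ | $P_0^{x_0}\wedge P_1^{x_0}$ | $0$ | $0$ |

In both cases

$$l=p_0^{x_0}+p_1^{x_1}-1,\qquad u=\min_{x\notin\{x_0,x_1\}}\bigl(1-|P_0^x\vee P_1^x|\bigr),$$

with $u=1$ if there is no such $x$. The terms in $u$ are the slacks in Pearl's instrumental inequalities for the other treatments.

**Proposition 6** *At a fixed $v$, a pair $\langle\mu_0,\mu_1\rangle$ arises from a distribution of type generating the $P_z^x$ if and only if it belongs to $\mathcal M$, with $\mu_0=\mu_1$ when $x_0=x_1$. The distribution can be chosen measurably in $v$ whenever the pair is.*

The reduction to a transportation problem with overlaps as capacities follows [Kitagawa 2021; Kwon and Roth 2024; Miranda 2026].

*Proof:* The conditions $0\le\mu_z\le U_z$, a common mass $m$, and $\mu_0=\mu_1$ when $x_0=x_1$, are clearly necessary. Assume them. Let $R_z^x=P_z^x-1\{x=x_z\}\mu_z$ and $g_z(x)=|R_z^x|$. We must decide whether patients of types other than $\mathfrak t$ can generate the $R_z^x$.

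They can if and only if there is a non-negative matrix $\kappa$ with margins $g_0,g_1$ such that

$$\kappa(x_0,x_1)=0,\qquad \kappa(x,x)\le|R_0^x\wedge R_1^x|\quad\text{for all }x.$$

This is necessary because patients of type $\langle x,x\rangle$ contribute the same measure to both arms. Conversely, give those patients a response distribution proportional to $R_0^x\wedge R_1^x$. For type $\langle x,x'\rangle$ with $x\ne x'$, draw $Y_x$ and $Y_{x'}$ independently, in proportion to what remains of $R_0^x$ and $R_1^{x'}$. Fix all unused counterfactuals at one value. Taking the lexicographically least $\kappa$ makes this construction measurable.

By the max-flow min-cut theorem [Gale 1957], $\kappa$ exists if and only if

$$g_0(S)+g_1(S')-(1-m)\le\text{total capacity of }S\times S'$$

for all non-empty sets of treatments $S,S'$. Only the following rectangles have finite capacity.

- The cell $\langle x_0,x_1\rangle$ gives $m\ge l$.
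- The cells $\langle x,x\rangle$ with $x\notin\{x_0,x_1\}$ give $m\le u$.
- If $x_0\neq x_1$, the rectangle $\{x_0\}\times\{x_0,x_1\}$ gives $g_0(x_0)-|R_0^{x_0}\wedge P_1^{x_0}|\le r_0$. The left side equals $|(D_0-\mu_0)_+|$. Likewise $\{x_0,x_1\}\times\{x_1\}$ gives $|(D_1-\mu_1)_+|\le r_1$. These imply the conditions for the cells $\langle x_0,x_0\rangle$ and $\langle x_1,x_1\rangle$.

These are the remaining conditions in (5). □

### 4.2 Pairs compatible in the population

**Theorem 7** *Let $Z$ be binary and $X$ finite, let $Y$ and $V$ be arbitrary, and suppose that the model of §2 holds. Fix $\mathfrak t=\langle x_0,x_1\rangle$, and define $\rho$ by (6) with the data of §4.1. A pair of finite measures arises from a compatible distribution if and only if $|\mu_0|=|\mu_1|$, $\mu_0=\mu_1$ when $x_0=x_1$, and*

$$\mu_1(F)-\mu_0(E)\le\mathbb E\rho(E,F)\quad\text{for all measurable }E,F.$$

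*If $x_0\ne x_1$, then for every nested family one compatible distribution gives equality throughout the family.*

*Proof:* For $x_0\ne x_1$, combine Proposition 6 with Lemma 3. For $x_0=x_1$, necessity follows in the same way. For sufficiency, Lemma 3 writes $\langle\mu_1,\mu_1\rangle$ as the average of a selection $\langle\nu_0,\nu_1\rangle$. The data for the two arms coincide, so $\langle\nu_1,\nu_1\rangle$ is also a selection. It has the same average, and Proposition 6 applies to it. □

When the treatment is binary, Theorem 7 describes all four compliance types jointly. For Compliers we have $r_z=0$, $l\le|D_0|$ and $u=1$. As in the proof of Lemma 2, the last two terms of (6) can then be dropped, leaving

$$\mu_1(F)-\mu_0(E)\le\mathbb E\min\{P_1^1(F)-D_0(E),\ P_0^0(E^c)-D_1(F^c)\}. \tag{10}$$

The corresponding measures for the other types follow by subtraction:

| | Measure for $Y_0$ | Measure for $Y_1$ |
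|---|---|---|
| NT | $\mathbb EP_0^0-\mu_0$ | any of the same mass |
| AT | any of the same mass | $\mathbb EP_1^1-\mu_1$ |
| DE | $\mathbb E(P_1^0-P_0^0)+\mu_0$ | $\mathbb E(P_0^1-P_1^1)+\mu_1$ |

### 4.3 Example: loss of variation independence

Let $\gamma^x=p(Y_x=1\mid\mathrm{CO})$. Without covariates, $\gamma^0$ and $\gamma^1$ are variation independent once $\pi_{\rm CO}$ is fixed [Richardson and Robins 2010]. This fails with a single binary covariate.

Let $V$ and $Z$ be independent fair coins. Suppose that $X$ is binary, that $p(X=Z\mid Z,V)=2/3$, and that the observed response always equals $V$. At level $v$ the Complier measures are equal point masses at $v$, with any mass in $[1/3,2/3]$. At $\pi_{\rm CO}=1/2$ the compatible set is therefore the segment

$$1/3\le\gamma^0=\gamma^1\le2/3.$$

In contrast, averaging the conditions (5) gives only $1/6\le\mu_z(y)\le1/3$ with equal masses, as does ignoring $V$. Both lead to the square $[1/3,2/3]^2$. They allow a Complier effect anywhere in $[-1/3,1/3]$, although that effect is identified and equals zero.

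## 5 Bounds on Average Causal Effects

For $x_0\ne x_1$, let $\mathrm{ACE}_{\mathfrak t}$ be the mean of $Y_{x_1}-Y_{x_0}$ within type $\mathfrak t$. Bounding such a ratio through the zero of an auxiliary function is the method of Dinkelbach [1967]; for covariate-adjusted bounds in principal strata see also [arXiv:2612.38350]. Theorem 7 supplies the auxiliary function in closed form:

$$\Gamma(\theta)=\int_{-\infty}^{\infty}\mathbb E\rho\bigl((s,\infty),(s+\theta,\infty)\bigr)\,ds.$$

**Corollary 8** *In the setting of Theorem 7, let $x_0\ne x_1$, and let $Y$ be real and integrable under $\mathbb EU_0$ and $\mathbb EU_1$. The compatible values of $\pi_{\mathfrak t}$ form the interval $[\mathbb Em_-,\mathbb Em_+]$, with $m_\pm$ as in (7). For any positive $m$ in this interval, the largest compatible $\mathrm{ACE}_{\mathfrak t}$ with $\pi_{\mathfrak t}=m$ is*

$$\inf_\theta\{\theta+\Gamma(\theta)/m\}.$$

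*If $\mathbb Em_->0$, the largest compatible $\mathrm{ACE}_{\mathfrak t}$ overall is the unique zero of $\Gamma$.*

*Proof:* The range of $\pi_{\mathfrak t}$ follows from (7) and Proposition 6. For any compatible pair,

$$\pi_{\mathfrak t}(\mathrm{ACE}_{\mathfrak t}-\theta)=\int\{\mu_1(s+\theta,\infty)-\mu_0(s,\infty)\}\,ds,$$

where the left side is read as zero if $\pi_{\mathfrak t}=0$. The sets on the right form a nested family. By Theorem 7, $\Gamma(\theta)$ is therefore the attained maximum of the left side.

The compatible points $\langle\pi_{\mathfrak t},\pi_{\mathfrak t}\mathrm{ACE}_{\mathfrak t}\rangle$ form a compact convex set. Indeed, they are a linear image of the weakly compact set of densities in Lemma 3. The map is weakly continuous there, because truncating $y$ approximates it uniformly. The upper boundary of this planar set at $m$ is thus $\inf_\theta\{\theta m+\Gamma(\theta)\}$.

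If $\pi_{\mathfrak t}$ is bounded away from zero, the largest effect is attained, and $\Gamma(\theta)$ has the sign of that effect minus $\theta$. □

Lower bounds follow on replacing $Y$ by $-Y$.

## 6 Instruments with more than two levels

### 6.1 Which inequalities describe the response types?

Let $X$ and $Y$ be binary and let $Z$ have finitely many levels. Write $Q_v$ for the set of distributions $q$ of $\langle Y_0,Y_1\rangle$ that are compatible at $v$. Richardson and Robins [2014] show that $Q_v$ consists of the distributions satisfying, for all $x,y,y',z$,

$$q(Y_x=y)\le1-p_{x,1-y|z},\qquad q(Y_0=y,Y_1=y')\le p_{0y|z}+p_{1y'|z}. \tag{11}$$

They also show that the two margins of $q$ are variation independent over $Q_v$.

**Theorem 9** *Let $X$ and $Y$ be binary, $Z$ finite and $V$ arbitrary, and suppose that the model of §2 holds. A distribution $q$ over response types is compatible if and only if*

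$$q(S)\le\mathbb E\max_{q'\in Q_V}q'(S)$$

*for each of the 14 non-empty proper sets $S$ of response types.*

*Proof:* A selection from $Q_V$ lifts measurably to distributions over full types, for instance by a lexicographic choice. So the compatible $q$ are the averages of selections, and necessity follows.

Number the types $1,\dots,4$ in the cyclic order NR, HE, AR, HU, and put $h_i=\sum_{j<i}q_j$. For $i\ne j$, the cyclic interval $\{i,\dots,j-1\}$ has probability $h_j-h_i$ plus a constant. Conditions (11) and $q\ge0$ amount to upper bounds on these twelve probabilities. Their slacks form a polytope $W(w)$ for the complete directed graph on four nodes.

As in Proposition 4, a rigid supply is a multiple of a difference of two nodes, or of a vector with entries $1,1,-1,-1$. Those of the first kind give the twelve cyclic intervals. Up to constants, the six of the second kind give

$$\pm(q_1+q_3)\qquad\text{and}\qquad\pm q(Y_0=0)\pm q(Y_1=1).$$

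The first two give the remaining sets $S$. By variation independence, the inequalities for the last four are sums of inequalities for cyclic intervals. Lemma 1 completes the proof. □

The maxima in Theorem 9 can again be read from (2) and (3).

### 6.2 Does Theorem 7 extend to three arms?

**Proposition 10** *There is an observed law with three arms, binary $X$ and $Y$, and no covariates, together with a compliance type, for which no bounds on the differences $\mu_1(F)-\mu_0(E)$ characterize the compatible pairs of equal mass.*

Here $\mu_x$ denotes the measure for $Y_x$ within the type.

*Proof:* For each $y$, let $p(X=1,Y=y\mid z)$ equal $2/5$, $2/5$ and $1/5$ in the three arms. Let $Y=0$ whenever $X=0$. Take the type $110$, which is treated in the first two arms only. Put $n_y=5\mu_1(y)$. Since $\mu_0$ is concentrated at 0, the non-trivial differences are proportional to $\pm n_0$, $\pm n_1$ and $\pm(n_0+n_1)$.

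Consider five equally weighted patients, all with $Y_0=0$. For either value of $Y_1$, the treated counts $2,2,1$ can be supplied by any of the groups

$$\{111,110\},\qquad\{110,110,001\},\qquad\{111,100,010\}.$$

Using the first group for one value and either other group for the other gives $\langle n_0,n_1\rangle=\langle1,2\rangle,\langle2,1\rangle,\langle1,0\rangle,\langle0,1\rangle$. Hence $\langle2,0\rangle$ satisfies every valid bound on the differences.

However, $\langle2,0\rangle$ is not compatible. If $n_0=2$, then $p(Y_1=0)\ge3/5$, since a further $1/5$ must be treated in the third arm. If $n_1=0$, every patient with $Y_1=1$ who is treated in both of the first two arms is also treated in the third. Then $p(Y_1=1)\ge2/5+2/5-1/5=3/5$. These two bounds contradict each other. □

## 7 Conclusion

The geometric description of the binary IV model extends to arbitrary covariates. The compatible set remains a polytope of dimension at most nine, described by a fixed list of 122 inequalities that cannot be shortened in general. For richer treatments and responses we have described the marginal response distributions within a compliance type, but not the full joint distribution of types. All the results concern the population law; estimating the averages that appear in them is a separate problem.
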